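\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Mbot}{\textbf{Multi\_Bot}}
\newcommand{\IMS}{\textbf{IMS}}
\newcommand{\VSS}{\textbf{Vector Subset Sum}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\p}{\mathcal{P}}

\title{Additive and Multiplicative Approximation Schemes for Job Scheduling with Reconfigurable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the \Mbot\ problem, identical resources form teams of size at most $P$, which may change from one period to the next, in order to meet given demands within $T$ periods. One seeks the minimum number $H^*$ of resources. Berg\'e, Chaikovskaia, Gayon and Quilliot gave a $4/3$-approximation and announced a PTAS. In their input model, where $T$ is in unary, we show that a schedule with at most $H^*+\eps\min\{P,H^*\}$ resources can be computed in time $f(\eps)N^{O(1/\eps)}$, where $N$ is the input size. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor, even if only the ratio $1+\eps$ is required. Moreover, there is no efficient PTAS unless FPT${}={}$W[1], and no PTAS for $T$ in binary unless P${}={}$NP.
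\end{abstract}

\section{Introduction}

A reconfigurable production system follows a changing demand by regrouping its components. Mobile robots in a warehouse are an example: several of them assemble to carry a pallet, and later separate to carry boxes. The output of a team depends on its size and on its task, so the size of the fleet depends both on the teams which are formed and on their distribution over time.

The \Mbot\ problem models this situation. During one period, a team of $p\le P$ resources working on jobs of type $k$ produces $c_{pk}$ units. Each type has a demand, to be met within $T$ periods, and teams can be rebuilt between periods. The goal is to minimize the number of resources, whose optimum is denoted by $H^*$. The problem is strongly NP-hard. Berg\'e, Chaikovskaia, Gayon and Quilliot~\cite{BCGQ} proved that it admits a $\frac43$-approximation, which is the best proven ratio we know of. Their conclusion announces a polynomial-time approximation scheme (PTAS), without a proof or a running time. We are not aware of a published version of it.

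When each type can be served by only one team size, the problem becomes a high-multiplicity form of \textbf{Identical-machines scheduling} (\IMS), or $P\|C_{\max}$. Hochbaum and Shmoys~\cite{HS} gave a PTAS for \IMS. Buchem, Rohwedder, Vredeveld and Wiese~\cite{BRVW} strengthened it to an \emph{additive} scheme, whose error is $\eps$ times the largest item size. Jansen, Ohnesorge and Schumacher~\cite{JOS} recently reached this error in time $2^{2^{O(1/\eps)}}$ times a fixed polynomial. These schemes receive the items as an input, whereas in \Mbot\ the items must be chosen, subject to one covering constraint per type. On the negative side, Kouteck\'y and Zink~\cite{KZ} proved that scheduling on related machines is W[1]-hard in the number of job types, and NP-hard for six types with binary multiplicities. Tight conditional bounds for pseudopolynomial bin packing algorithms appear in~\cite{BDW}.

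Our main result (Theorem~\ref{th:main}) consists of two deterministic schemes. Let $N$ be the input size, with $T$ in unary as in~\cite{BCGQ}. For every $\eps\in(0,1]$, we compute a schedule using
\begin{itemize}
\item at most $(1+\eps)H^*$ resources, in time $2^{O(\eps^{-1}\log^2(2/\eps))}N^{O(1/\eps)}$;
\item at most $H^*+\eps P$ resources, in time $2^{2^{O(1/\eps)}}N^{O(1/\eps)}$.
\end{itemize}
The second guarantee goes beyond that of a PTAS: however large the fleet is, the excess is a small fraction of one team of maximum size. We also prove that, under the Exponential Time Hypothesis (ETH), the exponent of $N$ must be $\Omega(1/\eps)$ for both guarantees (Theorem~\ref{th:lower}). Under standard assumptions, the same reduction excludes an efficient PTAS, in contrast with \IMS, and excludes any PTAS when $T$ is in binary.

Like the algorithm of~\cite{BCGQ}, ours first builds a collection of candidate sets of teams, and then schedules each candidate. Recording exactly all the quantities which matter for a candidate would give an exponent far above $1/\eps$. Our main technical contribution is to show that only $O(1/\eps)$ of them must be exact, and that all the others can be recorded at a total cost of $f(\eps)N^{O(1/\eps)}$ states. We borrow from~\cite{BRVW} their fractional relaxation, its rounding by swaps, and a parity argument which goes back to Eisenbrand and Shmonin~\cite{ES}. Rounding a dynamic program along a tree of logarithmic height is also a known technique; see Lampis~\cite{Lampis}.

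Section~\ref{sec:notation} defines the problem and Section~\ref{sec:prelim} gathers preliminary results. Section~\ref{sec:algo} presents the algorithm and identifies good candidates, which are computed in Section~\ref{sec:gen}. Section~\ref{sec:lower} contains the lower bounds.

\section{Problem description and notations}\label{sec:notation}

Let $\p=\{1,\dots,P\}$ be the set of configurations, $\K=\{1,\dots,K\}$ the set of job types and $\T=\{1,\dots,T\}$ the set of periods. A \emph{$p$-resource} is a team of $p$ resources. Capacities $c_{pk}$ and demands $d_k$ are nonnegative integers, and each type has at least one positive capacity. We write $\log$ for the logarithm in base $2$.

\subsection{ILP formulation}

Variable $x_{pkt}$ counts the $p$-resources working on type $k$ in period $t$.

\begin{problem}[\Mbot]
\begin{align*}
\text{minimize}\quad & H=\max_{t\in\T}H_t,\quad\text{where } H_t=\sum_{p,k}p\,x_{pkt},\\
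\text{subject to}\quad & \sum_{p,t}c_{pk}\,x_{pkt}\ge d_k \qquad \forall k\in\K,\\
& x_{pkt}\in\mathbb{N}\qquad \forall p\in\p,\ k\in\K,\ t\in\T.
\end{align*}
\end{problem}

Capacities and demands are written in binary, and all $KP$ capacities are listed. Unless stated otherwise, $T$ is in unary. Thus $N\ge\max\{2,K,P,T\}$.

\subsection{Schedules and packings}

A feasible vector $(x_{pkt})$ is a \emph{schedule}, and $H_t$ is the \emph{load} of period $t$. A \emph{packing} is a vector $\bpi=(x_{pk})$ of nonnegative integers. We view it as a multiset containing $x_{pk}$ \emph{items} of size $p$ and type $k$. It is \emph{feasible} if $\sum_p c_{pk}x_{pk}\ge d_k$ for all $k$. Its \emph{volume} $\vol(\bpi)$ is the total size of its items.

Let $\opt(\bpi)$ be the least maximum load of an assignment of these items to the $T$ periods. Then $H^*$ is the minimum of $\opt(\bpi)$ over feasible packings. We fix a packing $\bpi^*$ attaining it.

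\section{Preliminaries}\label{sec:prelim}

\subsection{Approximation schemes}

A PTAS achieves the ratio $1+\eps$ in polynomial time for each fixed $\eps>0$. It is \emph{efficient} (an EPTAS) if it runs in time $f(\eps)N^{O(1)}$ for a computable $f$. We use ETH in the following form~\cite{IPZ}: there is $\eta>0$ such that 3-SAT with $s$ variables and clauses in total cannot be solved in time $O(2^{\eta s})$.

\subsection{Identical-machines scheduling}

Computing $\opt(\bpi)$ is an instance of \IMS. We use the following subroutine.

\begin{theorem}[{\cite[Corollary 13 of the arXiv version]{BRVW}}]\label{th:brvw}
Given $n$ items of maximum size $s_{\max}$, $T$ periods and an integer $q\ge1$, one can find in time $T^2n^{O(q)}$ an assignment whose maximum load exceeds the optimum by at most $s_{\max}/q$.
\end{theorem}

The next lemma is essentially the rounding result of~\cite[Section 3]{BRVW}. We prove it in the form we need.

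\begin{lemma}\label{le:round}
Consider items partitioned into classes, such that sizes within a class differ by at most $w$. Let $L_j(r)$ be the total size of the $r$ smallest items of class $j$. Let $y_{tj}\in\mathbb{N}$ be such that $\sum_t y_{tj}$ is the cardinality of class $j$, and write $y_j(S)=\sum_{t\in S}y_{tj}$. If
\[
\sum_j L_j(y_j(S))\le |S|\,h\qquad\text{for all } S\subseteq\T,
\]
then the items can be assigned with all loads at most $h+w$.
\end{lemma}

\begin{proof}
Consider the assignments which give $y_{tj}$ items of class $j$ to period $t$. For such an assignment, draw an arc $t\to t'$ if $t$ holds an item strictly larger than an item of the same class held by $t'$. Let $S_0$ be the set of periods with load above $h+w$, and let $S_{i+1}$ consist of $S_i$ and its out-neighbors. Write $H(S)=\sum_{t\in S}H_t$. Choose an assignment which lexicographically minimizes
\[
\Big(\sum_t\max\{0,H_t-h-w\},\ H(S_1),\ \dots,\ H(S_T)\Big),
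\]
and suppose that $S_0\ne\emptyset$.

No arc leaves $S_T$, so $S_T$ holds the smallest items of each class, and $H(S_T)\le|S_T|h$. Hence some $t'\in S_T$ has load at most $h$. Let $i\ge1$ be minimal with $t'\in S_i$, and take an arc $t\to t'$ with $t\in S_{i-1}$. Swap two items witnessing this arc. The load of $t$ decreases, and that of $t'$ is now at most $h+w$.

If $i=1$, the first entry of the vector decreases. If $i\ge2$, then $t\notin S_{i-2}$, so $S_0$ and the first entry are unchanged. No period of $S_{i-2}$ holds an item of this class larger than the smaller swapped item, since $t'\notin S_{i-1}$. The arcs starting in $S_{i-2}$ are therefore unchanged, and so are the sets $S_1,\dots,S_{i-1}$. Now $H(S_{i-1})$ decreases while all earlier entries stay the same. Both cases contradict minimality.
\end{proof}

\subsection{Optimal configurations}

Let $p_0(k)$ be a configuration maximizing $c_{pk}/p$. Although $\bpi^*$ may have exponentially many items, all but polynomially many can be placed in advance at no loss.

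\begin{lemma}\label{le:reduce}
Put $c_k=c_{p_0(k),k}$, $n_k=\lceil d_k/c_k\rceil$ and $b_k=\max\{0,\lfloor n_k/T\rfloor-4KP^3\}$. The instance with demands $\max\{0,d_k-Tb_kc_k\}$ has optimum $H^*-\sum_k b_kp_0(k)$, and this value is at most $5K^2P^4$.
\end{lemma}

\begin{proof}
By~\cite[Lemma 1]{BCGQ}, some optimal schedule has $x_{pkt}\le P$ whenever $p\ne p_0(k)$: indeed, $p_0(k)$ teams of size $p$ can be traded for $p$ teams of size $p_0(k)$. Freeze these variables. They account for a volume of at most $P^3$ per type and period. Among all ways to complete them into an optimal schedule, choose the values $w_{kt}=x_{p_0(k),k,t}$ minimizing $\sum w_{kt}^2$.

Suppose that $w_{kt}-w_{kt'}>3KP^3$. Then $H_{t'}>H^*-P\ge H_t-P$, as otherwise moving one item from $t$ to $t'$ would reduce the sum of squares. Consequently,
\[
\sum_{k'\ne k}p_0(k')(w_{k't'}-w_{k't})>3KP^3-KP^3-P\ge KP^2,
\]
so $w_{k't'}-w_{k't}>P$ for some $k'$. Move $p_0(k')$ units from $w_{kt}$ to $w_{kt'}$, and $p_0(k)$ units from $w_{k't'}$ to $w_{k't}$. Loads and productions are preserved and the sum of squares decreases, a contradiction.

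The frozen items of type $k$ produce at most $TP^3c_k$, so $\sum_t w_{kt}\ge n_k-TP^3$. By the previous paragraph, $w_{kt}\ge n_k/T-4KP^3$ for every $t$, and hence $w_{kt}\ge b_k$. Removing $b_k$ items of type $k$ and size $p_0(k)$ from each period gives a schedule of the new instance. Conversely, adding these items to any schedule of the new instance gives a schedule of the original one. This proves the first claim. For the second, $\lceil n_k/T\rceil-b_k\le 4KP^3+1$ such items per type and period meet the new demands.
\end{proof}

Both of our guarantees carry over from the reduced instance to the original one. In Sections~\ref{sec:algo} and~\ref{sec:gen}, we therefore assume $1\le H^*\le5K^2P^4$, the case $H^*=0$ being trivial. Let $V$ be the least power of two which is at least $5TK^2P^4$. Then $\vol(\bpi^*)\le V=N^{O(1)}$.

\section{Structure and analysis of the approximation schemes}\label{sec:algo}

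\subsection{Presentation of the algorithm}

Set $q=\lceil4/\eps\rceil$. Our algorithm, \textsc{Bot-scheme}, has a multiplicative and an additive version, which differ only in Step 1.
\begin{itemize}
\item \textbf{Step 1.} Build the collection $\Pi$ of Theorem~\ref{th:collection}.
\item \textbf{Step 2.} Assign the items of each $\bpi\in\Pi$ to the periods with Theorem~\ref{th:brvw}.
\item \textbf{Step 3.} Keep the best schedule and restore the items removed by Lemma~\ref{le:reduce}.
\end{itemize}

\begin{theorem}\label{th:collection}
One can compute a collection $\Pi$ of feasible packings of volume at most $V$,
\begin{itemize}
\item[(a)] in time $2^{O(q\log^2q)}N^{O(q)}$, such that $\opt(\bpi)\le(1+3/q)H^*$ for some $\bpi\in\Pi$;
\item[(b)] in time $2^{2^{O(q)}}N^{O(q)}$, such that $\opt(\bpi)\le H^*+2P/q$ for some $\bpi\in\Pi$.
\end{itemize}
\end{theorem}

The proof is completed in Section~\ref{subsec:proof}. We first derive the main result.

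\begin{theorem}[Guarantees of \textsc{Bot-scheme}]\label{th:main}
Let $\eps\in(0,1]$. Given a \Mbot\ instance of size $N$ with $T$ in unary, one can compute a schedule with
\begin{itemize}
\item[(a)] $H\le(1+\eps)H^*$ in time $2^{O(\eps^{-1}\log^2(2/\eps))}N^{O(1/\eps)}$;
\item[(b)] $H\le H^*+\eps\min\{P,H^*\}$ in time $2^{2^{O(1/\eps)}}N^{O(1/\eps)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Each $\bpi\in\Pi$ has at most $V$ items, so Step 2 takes time $N^{O(q)}$ per packing. With the collection of Theorem~\ref{th:collection}(b), we obtain $H\le H^*+3P/q$. The good packing of Theorem~\ref{th:collection}(a) is provided by Theorem~\ref{th:mult} below, and has no item larger than $H^*$. It therefore gives $H\le(1+4/q)H^*$, which proves (a). Running both versions proves (b).
\end{proof}

\subsection{Templates}

To compare a packing with $\bpi^*$, we attach a label to each item and compare statistics of the labels.

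\begin{definition}[Template]
A \emph{template} consists of:
\begin{itemize}
\item $m$ \emph{labels}, partitioned into \emph{blocks};
\item for each label $\ell$, a set of \emph{allowed sizes} and a power of two $\hat n_\ell\in[1,V]$;
\item at most $2m$ linear forms $\varphi$ in variables $(\sigma_{pk\ell})$, each with a \emph{tolerance} $\tau_\varphi>0$.
\end{itemize}
A \emph{labelled packing} $\bs=(\sigma_{pk\ell})$ is a packing in which each item carries a label allowing its size. Let $n_\ell(\bs)=\sum_{p,k}\sigma_{pk\ell}$. Two labelled packings $\bs,\bs'$ are \emph{close} if each block has the same number of items and the same volume in both, and $|\varphi(\bs)-\varphi(\bs')|\le\tau_\varphi$ for every $\varphi$.
\end{definition}

For each version of the algorithm, we now define a template and a labelling $\bs^*$ of $\bpi^*$, and we prove that every packing close to $\bs^*$ is good. In both cases, labels and blocks without items of $\bs^*$ are omitted. We write $n_\ell=n_\ell(\bs^*)$ and take for $\hat n_\ell$ the power of two in $[n_\ell,2n_\ell)$. The algorithm will find the template by enumeration.

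\subsection{Multiplicative analysis}\label{subsec:mult}

For $1\le j\le q$, class $j$ consists of the sizes in $((j-1)H^*/q,\,jH^*/q]$. Each class is a block. Class $1$ has a single label. For $j\ge2$, cut the interval of class $j$ into $\lceil q/(j-1)\rceil$ equal subintervals, each of which gives the allowed sizes of one label. The subinterval containing a size $p$ has length at most $(j-1)H^*/q^2\le p/q$. There are $O(q\log q)$ labels, and $\bs^*$ is determined by the sizes. The linear forms are the counts $n_\ell(\cdot)$, with tolerances $\hat n_\ell/(2q)\le n_\ell/q$.

\begin{theorem}\label{th:mult}
If $\bs$ is close to $\bs^*$, then its items have size at most $H^*$ and $\opt(\bs)\le(1+3/q)H^*$.
\end{theorem}

\begin{proof}
No label allows a size above $H^*$. Fix an optimal assignment of $\bs^*$, and let $y_{tj}$ be the number of its items of class $j$ in period $t$. Fix $S\subseteq\T$ and $j\ge2$. Let $v_j$ be the volume of class $j$ assigned to $S$, and let $g_\ell\le n_\ell$ be the number of items with label $\ell$ assigned to $S$.

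We select $y_j(S)$ items of class $j$ from $\bs$, fractionally. First take an amount $(1-1/q)g_\ell$ from each label $\ell$ of the class, which is possible since $n_\ell(\bs)\ge(1-1/q)n_\ell$. This has volume at most $(1-1/q)(1+1/q)v_j\le v_j$. Then take an amount $y_j(S)/q$ from the rest of the class, which is possible since the class has the same cardinality in $\bs$ and $\bs^*$. Sizes in the class differ by a factor of at most $2$, so this has volume at most $2v_j/q$.

Thus the $y_j(S)$ smallest items of class $j$ in $\bs$ have volume at most $(1+2/q)v_j$. Since $\sum_jv_j\le|S|H^*$, Lemma~\ref{le:round} assigns the classes $j\ge2$ with loads at most $(1+3/q)H^*$. Finally, add each item of class $1$ to a least loaded period. As $\vol(\bs)=\vol(\bs^*)\le TH^*$, this period has load at most $(1+1/q)H^*$ after the addition.
\end{proof}

\subsection{Additive analysis}\label{subsec:add}

Class $j$ now consists of the sizes in $((j-1)P/q,\,jP/q]$, for $1\le j\le q$. A period may hold many items, so a small relative error on their sizes is no longer affordable. We will instead measure errors relative to deviations from one reference size per class.

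Following~\cite{BRVW}, a \emph{fractional assignment} gives a share $\xi_{it}\ge0$ of each item $i$ of $\bpi^*$ to each period $t$, with $\sum_t\xi_{it}=1$, such that the total share $y_{tj}$ of class $j$ in period $t$ is an integer. Let $z_{tj}$ be the average size of this share, with $z_{tj}=0$ if $y_{tj}=0$. The load of $t$ is $\sum_jy_{tj}z_{tj}$.

\begin{lemma}\label{le:structure}
There are a fractional assignment with loads at most $H^*$, and multiples $a_1,\dots,a_q\in[0,P]$ of $1/V$, such that:
\begin{enumerate}
\item there are at most $2^q$ distinct columns $(\xi_{it})_i$;
\item $y_{tj}|z_{tj}-a_j|\le2P$ for all $t$ and $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The fractional assignments with loads at most $H^*$ form a nonempty finite union of polytopes. Choose one which minimizes $\Phi=\sum_{t,j}y_{tj}z_{tj}^2$ and, subject to this, $\sum\xi_{it}^2$.

1. Suppose that two periods have different columns, and that their vectors $(y_{tj})_j$ agree modulo $2$. Replace both columns by their average. Integrality and the load bound are preserved. The value $\Phi$ does not increase, because its terms have the form $v^2/y$, where $v=yz$ is a volume, and this function is convex in $(v,y)$. The second objective decreases, a contradiction.

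2. Fix $j$ and omit it from the notation. Suppose that $z_t<z_{t'}$ and $\min\{y_t,y_{t'}\}(z_{t'}-z_t)>P$. Let $\mu=z_t/(z_{t'}-z_t)$. Then
\[
\mu+1=\frac{z_{t'}}{z_{t'}-z_t}<\min\{y_t,y_{t'}\}\qquad\text{and}\qquad(\mu+1)z_t=\mu z_{t'}.
\]
Within the class, exchange a fraction $(\mu+1)/y_t$ of every share of $t$ against a fraction $\mu/y_{t'}$ of every share of $t'$. Loads do not change, and the counts become $y_t-1\ge1$ and $y_{t'}+1$. The new averages are
\[
\tilde z_t=\frac{y_tz_t}{y_t-1}<z_{t'}\qquad\text{and}\qquad\tilde z_{t'}=\frac{y_{t'}z_{t'}}{y_{t'}+1}>z_t.
\]
Hence $\Phi$ changes by $z_t\tilde z_t-z_{t'}\tilde z_{t'}<0$, a contradiction.

Let $t_0$ maximize $y_t$. We have shown that $y_t|z_t-z_{t_0}|\le P$ for all $t$. Define $a_j$ by rounding $z_{t_0}$ down to a multiple of $1/V$. As $y_t\le V$, the bound grows by at most $1\le P$.
\end{proof}

\paragraph{Blocks and labels.}
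Fix the assignment of Lemma~\ref{le:structure} and put $\delta=1/(16q^2)$. We describe the template within one class, containing $n\ge1$ items of $\bpi^*$, and omit the index $j$.

The \emph{deviation} of an item of size $p$ is $p-a$. Number the items by their deviations $e_1\le\dots\le e_n$. Let $\zeta_1\le\dots\le\zeta_n$ be the list containing $y_t$ copies of $z_t-a$ for each period $t$. For $0\le r\le n$, put
\[
\Lambda(r)=\sum_{i\le r}e_i,\qquad Z(r)=\sum_{i\le r}\zeta_i,\qquad A(r)=\sum_{i\le r}|\zeta_i|.
\]
The \emph{breakpoints} are $0$, $n$, and the indices $r$ with $\zeta_r<\zeta_{r+1}$, of which there are fewer than $2^q$. At a breakpoint $r$, the value $Z(r)$ is the total deviation held by a set of periods whose total share is $r$. Therefore
\begin{equation}\label{eq:major}
\Lambda(r)\le Z(r)\qquad\text{at every breakpoint } r.
\end{equation}

The minimum $Z_{\min}$ of $Z$ is attained at the breakpoint $r_0=|\{i:\zeta_i<0\}|$. Let $r^-$ and $r^+$ be the least and the greatest $r$ with $\Lambda(r)\le Z_{\min}$. By~\eqref{eq:major}, they exist and $r^-\le r_0\le r^+$. Their extremality gives $e_i<0$ for $i\le r^-$ and $e_i>0$ for $i>r^+$. We form at most four blocks:
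\begin{itemize}
\item the \emph{low} block, with the items $i\le r^-$;
\item the \emph{middle} block, with the items $r^-<i\le r^+$;
\item the \emph{pivot} block, with the item $r^++1$ if it exists;
\item the \emph{high} block, with the items $i>r^++1$.
\end{itemize}
The middle and pivot blocks each have one label, which allows all sizes of the class. The low and high blocks are cut after each breakpoint, and each piece receives its own label. This defines $\bs^*$, with $m\le q(2^q+3)$ labels over all classes.

\paragraph{Linear forms.}
Consider a low or a high block, and number its labels $1,\dots,s$ in the order of the items. Let $\alpha_\ell$ and $\beta_\ell$ be the least and the greatest absolute deviation of an item of $\bs^*$ with label $\ell$. They lie in $[1/V,P]$. Let $\theta_\ell$ be the power of two in $[\beta_\ell,2\beta_\ell)$, negative exponents being permitted. Label $\ell$ allows the sizes of the class whose deviation has the sign of the block and absolute value at most $\theta_\ell$.

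Let $G_\ell(\bs)$ be the total absolute deviation of the items of $\bs$ with label $\ell$, and let $R_\ell(\bs)=\sum_{i\le\ell}n_i(\bs)$. Write $G_\ell$ and $R_\ell$ for their values at $\bs^*$, and $E_\ell=G_1+\dots+G_\ell$. The linear forms of the template are:
\begin{itemize}
\item $G_\ell(\cdot)$ for $\ell\le s$, with tolerance $\delta G_\ell$;
\item $R_\ell(\cdot)$ for $\ell<s$, with tolerance $\rho_\ell=\delta R_\ell$ in a low block, and $\rho_\ell=\delta E_\ell/\beta_{\ell+1}$ in a high block.
\end{itemize}
Each tolerance is then rounded down to a power of two. Counts in a high block need more precision because a missing item may have to be replaced by one of much larger deviation.

\begin{lemma}\label{le:transfer}
Let $\bs$ be close to $\bs^*$, and let $\Lambda'(r)$ be the sum of the $r$ smallest deviations of $\bs$ in the class. Then $\Lambda'(r)\le Z(r)+8\delta A(r)$ for all $0\le r\le n$.
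\end{lemma}

\begin{proof}
The function $\Lambda'$ is convex and the right-hand side is affine between consecutive breakpoints, so we may assume that $r$ is a breakpoint. Each block has the same cardinality and total deviation in $\bs$ and $\bs^*$. Hence $\Lambda'\le\Lambda$ at $0$, $r^-$, $r^+$, $n$, and at $r^++1$ if $r^+<n$. By~\eqref{eq:major}, this settles the case where $r$ is one of these values. Three cases remain.

\emph{Case 1: $r^-<r<r^+$.} By convexity, $\Lambda'(r)\le\max\{\Lambda(r^-),\Lambda(r^+)\}\le Z_{\min}\le Z(r)$.

\emph{Case 2: $0<r<r^-$.} Here $r=R_\ell$ and $\Lambda(r)=-E_\ell$ for a label $\ell<s$ of the low block. In $\bs$, labels $1,\dots,\ell$ contain at most $(1+\delta)r$ items, of total absolute deviation at least $(1-\delta)E_\ell$. If there are more than $r$ of them, keep the $r$ smallest. If there are fewer, complete them with other items of the low block, whose deviations are negative. This gives
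\[
\Lambda'(r)\le-\frac{1-\delta}{1+\delta}E_\ell\le(1-2\delta)\Lambda(r)\le(1-2\delta)Z(r)\le Z(r)+2\delta A(r).
\]

\emph{Case 3: $r^++1<r<n$.} Here $r=r^++1+R_\ell$ for a label $\ell<s$ of the high block. We claim that the high block of $\bs$ contains $R_\ell$ items of total deviation at most $(1+8\delta)E_\ell$. If $R_\ell(\bs)\ge R_\ell$, take them from labels $1,\dots,\ell$.

Otherwise, let $i\ge\ell$ be the largest index with $R_i(\bs)<R_\ell$. We have $i<s$, since $R_s(\bs)=R_s$. Both $R_i-R_\ell$ and $R_\ell-R_i(\bs)$ are at most $R_i-R_i(\bs)\le\delta E_i/\beta_{i+1}$. The first of these bounds gives $E_i-E_\ell\le(R_i-R_\ell)\beta_i\le\delta E_i$. Take all items of $\bs$ with labels $1,\dots,i$, and $R_\ell-R_i(\bs)$ items with label $i+1$, which exist by the choice of $i$. Their total deviation is at most
\[
(1+\delta)E_i+\frac{\delta E_i}{\beta_{i+1}}\cdot2\beta_{i+1}\le\frac{1+3\delta}{1-\delta}E_\ell\le(1+8\delta)E_\ell,
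\]
as claimed. Adding the other blocks of the class, we get $\Lambda'(r)\le\Lambda(r)+8\delta E_\ell$. We conclude by~\eqref{eq:major} and
\[
E_\ell=\Lambda(r)-\Lambda(r^++1)\le Z(r)-Z_{\min}=Z(r)-Z(r_0)\le A(r).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:add}
If $\bs$ is close to $\bs^*$, then $\opt(\bs)\le H^*+2P/q$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{le:round} to the items of $\bs$, with the counts $y_{tj}$ of Lemma~\ref{le:structure}. Fix $S\subseteq\T$ and a nonempty class $j$, and let $r=y_j(S)$. The map $\zeta\mapsto\zeta+8\delta|\zeta|$ is increasing. Thus $Z(r)+8\delta A(r)$ is at most the sum of its values on any $r$ entries of the list $(\zeta_i)$, in particular on those coming from $S$. Lemmas~\ref{le:transfer} and~\ref{le:structure} give
\[
L_j(r)=ra_j+\Lambda'(r)\le\sum_{t\in S}y_{tj}\big(z_{tj}+8\delta|z_{tj}-a_j|\big)\le\sum_{t\in S}y_{tj}z_{tj}+16\delta P|S|.
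\]
The sum over the classes is at most $|S|(H^*+P/q)$. Lemma~\ref{le:round} applies with $h=H^*+P/q$ and $w=P/q$.
\end{proof}

\section{Generation of packings close to an optimum}\label{sec:gen}

\subsection{Dynamic programming for a given template}

Fix a template with $m$ labels, and let $\Gamma=m\lceil2+\log(KPm)\rceil$. The \emph{weight} of a labelled packing is the integer
\[
\omega(\bs)=\sum_\ell n_\ell(\bs)\,V/\hat n_\ell.
\]
We call $\bs$ \emph{admissible} if $\vol(\bs)\le V$ and $\omega(\bs)\le mV$. Both labellings $\bs^*$ of Section~\ref{sec:algo} are admissible for their templates. For $\bs\ne0$, put $\bar\bs=V\bs/\omega(\bs)$, so that
\begin{equation}\label{eq:normal}
n_\ell(\bar\bs)\le\hat n_\ell\qquad\text{for every label }\ell.
\end{equation}

\begin{definition}[Signature]
The \emph{signature} of $\bs\ne0$ consists of $\omega(\bs)$, the cardinality and the volume of each block, and the \emph{entry} $\lfloor\Gamma\varphi(\bar\bs)/\tau_\varphi\rfloor$ of each linear form $\varphi$. The empty packing has a signature of its own.
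\end{definition}

If $\bs$ and $\bs'$ have the same signature, then
\begin{equation}\label{eq:same}
|\varphi(\bs)-\varphi(\bs')|\le\frac{\tau_\varphi\,\omega(\bs)}{\Gamma V}\qquad\text{for every }\varphi.
\end{equation}

\begin{lemma}\label{le:dp}
Given a template and a number $\Sigma$, one can compute with $\Sigma^2(Nm)^{O(1)}$ arithmetic operations a list of at most $\Sigma$ feasible admissible packings with the following property. If admissible packings have at most $\Sigma$ signatures, then every feasible admissible packing is close to a member of the list.
\end{lemma}

\begin{proof}
For each type $k$, build a balanced binary tree whose leaves are the triples $(p,k,\ell)$. Join these $K$ trees by another balanced binary tree. The total height is at most $\Gamma/m$. At each node, we compute a list of admissible packings supported on the leaves below it.

The candidates at a leaf are all such packings, of which there are at most $V+1$. The candidates at an inner node are the admissible sums of one member from the list of each child. We keep one candidate per signature. Within the tree of type $k$, we keep one with the largest production of type $k$, and at the root of this tree we also delete the packings which miss the demand $d_k$. Above these roots, the choice is arbitrary. If a list has more than $\Sigma$ members, we stop and return the empty list. Otherwise we return the list of the root, whose members are feasible.

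Suppose that there are at most $\Sigma$ signatures. Let $\bs$ be feasible and admissible, and let $\bs_\nu$ be its restriction to the leaves below a node $\nu$. We claim that, if $\nu$ has height $i$, its list contains a packing such that:
\begin{itemize}
\item its weight, block cardinalities and block volumes are those of $\bs_\nu$;
\item each $\varphi$ differs from $\varphi(\bs_\nu)$ by at most $i\,\tau_\varphi\,\omega(\bs_\nu)/(\Gamma V)$;
\item it produces at least as much as $\bs_\nu$, if $\nu$ lies in the tree of a type.
\end{itemize}
At a leaf, distinct packings have distinct weights, so $\bs_\nu$ itself is kept. At an inner node, add the two packings given by induction. The sum has the weight and volume of $\bs_\nu$, so it is a candidate. Since weights are additive, its error on $\varphi$ is at most $(i-1)\tau_\varphi\omega(\bs_\nu)/(\Gamma V)$. By~\eqref{eq:same}, the candidate kept for its signature satisfies the claim. It is not deleted at the root of a type, since $\bs$ is feasible.

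At the root of the whole tree, $i\le\Gamma/m$ and $\omega(\bs)\le mV$, so each error is at most $\tau_\varphi$.
\end{proof}

\subsection{Number of signatures}

In the additive template, one entry may take polynomially many values, and there are up to $2^{O(q)}$ entries. The key point is that their numbers of values telescope within each block.

\begin{lemma}\label{le:count}
The number of signatures of admissible packings is at most
\begin{align*}
\Sigma_{\rm mul}&=(mV+1)(V+1)^{2q}(2q\Gamma+1)^m&&\text{for the template of Section~\ref{subsec:mult}},\\
\Sigma_{\rm add}&=(mV+1)(V+1)^{16q}(9\Gamma/\delta)^{2m}&&\text{for the template of Section~\ref{subsec:add}}.
\end{align*}
\end{lemma}

\begin{proof}
The weight takes at most $mV+1$ values, and each block contributes a factor of at most $(V+1)^2$. In the multiplicative template, there are at most $q$ blocks, and each entry lies in $[0,2q\Gamma]$ by~\eqref{eq:normal}. This gives the first bound.

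The additive template has at most $4q$ blocks. Fix a low or a high block. The intervals $[\alpha_\ell,\beta_\ell]$ have disjoint interiors and lie in $[1/V,V]$, so
\begin{equation}\label{eq:telescope}
\prod_{\ell\le s}\beta_\ell/\alpha_\ell\le V^2.
\end{equation}
By~\eqref{eq:normal}, we have $0\le G_\ell(\bar\bs)\le4n_\ell\beta_\ell$. The tolerance of this form is at least $\delta n_\ell\alpha_\ell/2$, so its entry takes at most $(9\Gamma/\delta)\beta_\ell/\alpha_\ell$ values. Together, the entries of the forms $G_\ell(\cdot)$ take at most $(9\Gamma/\delta)^sV^2$ values.

We count the entries of $R_1(\cdot),\dots,R_{s-1}(\cdot)$ in this order, with $\rho_0=0$. Once the preceding entries are fixed, $R_\ell(\bar\bs)=R_{\ell-1}(\bar\bs)+n_\ell(\bar\bs)$ is confined to an interval of length $\rho_{\ell-1}/\Gamma+2n_\ell$. Its tolerance is at least $\rho_\ell/2$, so the number of possibilities for its entry is at most
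\[
2+2\frac{\rho_{\ell-1}}{\rho_\ell}+4\Gamma\frac{n_\ell}{\rho_\ell}.
\]
In a low block, this is at most $4+4\Gamma/\delta\le9\Gamma/\delta$. In a high block, we have $\rho_{\ell-1}/\rho_\ell\le\beta_{\ell+1}/\beta_\ell$, and $n_\ell/\rho_\ell\le\beta_{\ell+1}/(\delta\alpha_\ell)$ because $E_\ell\ge n_\ell\alpha_\ell$. The number of possibilities is then at most $(9\Gamma/\delta)\beta_{\ell+1}/\alpha_\ell$. By~\eqref{eq:telescope},
\[
\prod_{\ell<s}\frac{\beta_{\ell+1}}{\alpha_\ell}=\frac{\beta_s}{\beta_1}\prod_{\ell<s}\frac{\beta_\ell}{\alpha_\ell}\le V^4.
\]
Over all classes, the entries thus take at most $(9\Gamma/\delta)^{2m}V^{8q}$ values, which gives the second bound.
\end{proof}

\subsection{Computation of the collection}\label{subsec:proof}

\begin{proof}[Proof of Theorem~\ref{th:collection}]
We enumerate a family of templates containing the one defined in Section~\ref{sec:algo}. For each of them, we apply Lemma~\ref{le:dp} with the corresponding bound of Lemma~\ref{le:count}. Let $\Pi$ be the union of the returned lists, with labels erased. For the correct template, the list contains a packing close to $\bs^*$, and Theorem~\ref{th:mult} or~\ref{th:add} gives the guarantee.

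It remains to describe the families and bound the running time. We use $\Gamma=O(m\log(mV))$ and the inequality $(\ln V)^b\le b^bV$, valid for $b\ge1$. All numbers involved have $(Nmq)^{O(1)}$ bits.

(a) The template is determined by $H^*\in\{1,\dots,V\}$ and, for each of the $O(q\log q)$ possible labels, by its absence or by the value $\hat n_\ell$. Both the number of templates and $\Sigma_{\rm mul}$ are at most $V^{O(q)}(q\log V)^{O(q\log q)}$. Apply the inequality with $b=O(\log q)$ and raise it to the power $q$. The bound becomes $2^{O(q\log^2q)}V^{O(q)}$.

(b) The template is determined by the $q$ references $a_j$, with $PV+1$ choices each, by the number of labels in each block, and by at most four powers of two per label: $\hat n_\ell$, $\theta_\ell$ and two tolerances. These powers lie between $\delta/(2V^2)$ and $V^2$, which leaves $O(\log(qV))$ choices for each. With $M=q(2^q+3)$, both the number of templates and $\Sigma_{\rm add}$ are at most $V^{O(q)}(M\log V)^{O(M)}$. By the inequality with $b=O(M)$, this is $2^{2^{O(q)}}V^{O(q)}$.
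\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{th:lower}
\leavevmode
\begin{enumerate}
\item Under ETH, there is $c>0$ such that, for every fixed $\eps\in(0,c]$, no algorithm for \Mbot\ running in time $O(N^{c/\eps})$ guarantees $H\le(1+\eps)H^*$, and none guarantees $H\le H^*+\eps P$.
\item \Mbot\ is W[1]-hard for the parameter $P$, and has no EPTAS unless FPT${}={}$W[1].
\item If $T$ is in binary, it is NP-hard to distinguish $H^*\le25$ from $H^*\ge26$, even for $P=18$.
\end{enumerate}
\end{theorem}

We reduce from \VSS: given $v_1,\dots,v_n,b\in\mathbb{N}^r$ and an integer $g$, is there a set $J$ of $g$ indices with $\sum_{i\in J}v_i=b$? We write $|v|$ for the sum of the coordinates of $v$, and put $B=1+\sum_i|v_i|$. As in the reduction of Kouteck\'y and Zink~\cite{KZ}, each input object is represented by an amount which must be met exactly with copies of a few kinds of goods.

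\begin{lemma}\label{le:reduction}
Let $D=2r+4$. In polynomial time, one can either reject an instance of \VSS, or build a \Mbot\ instance with $P=3D$ and $T=n(B+1)$, written in binary, such that $J$ exists if and only if $H^*\le4D+1$.
\end{lemma}

\begin{proof}
A \emph{bundle} is a vector $u=(\lambda_0,\lambda_1,\mu_0,\mu_1,\gamma_0,\gamma_1)\in\mathbb{N}^D$, where $\gamma_0,\gamma_1\in\mathbb{N}^r$. Its coordinates count $D$ kinds of goods. For each $i$, consider the system
\begin{align*}
\lambda_0+\lambda_1&=1,&|\gamma_0|+\mu_0+B\lambda_1&=B,\\
\gamma_0+\gamma_1&=v_i,&|\gamma_1|+\mu_1+B\lambda_0&=B.
\end{align*}
Write it as $Wu=f_i$. The matrix $W$ does not depend on $i$, has entries in $\{0,1,B\}$, and has no zero column. Exactly two bundles solve the system: for $o\in\{0,1\}$, take $\lambda_o=1$, $\gamma_o=v_i$, $\mu_o=B-|v_i|$, and zero elsewhere.

With $\bar b=\sum_iv_i-b$, define the \emph{supply}
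\[
U=\big(n-g,\ g,\ (n-g)B-|\bar b|,\ gB-|b|,\ \bar b,\ b\big).
\]
Then $J$ exists if and only if $U=\sum_iu_i$ for bundles satisfying $Wu_i=f_i$. We reject if $U$ has a negative coordinate. Note that $|U|=T$ and $WU=\sum_if_i$.

Let $Q=BT+1$, and let $\psi$ be the row vector $(1,Q,\dots,Q^{r+2})$. Define positive values $(\kappa_1,\dots,\kappa_D)=\kappa=\psi W$ and demands $d_i=\psi f_i$. We claim that $J$ exists if and only if there are bundles with
\begin{equation}\label{eq:alloc}
\sum_iu_i\le U\qquad\text{and}\qquad\kappa u_i\ge d_i\ \text{ for all }i.
\end{equation}
Necessity follows from the previous paragraph. Conversely, since $\kappa U=\sum_id_i$ and $\kappa$ is positive, all inequalities in~\eqref{eq:alloc} must be equalities. The coordinates of $Wu_i$ and $f_i$ are less than $Q$, so uniqueness of the expansion in base $Q$ gives $Wu_i=f_i$.

Renumber the goods so that $\kappa_1\le\dots\le\kappa_D$. The \Mbot\ instance has the following types, all unspecified capacities being zero.
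\begin{itemize}
\item Type $i\le n$ has demand $d_i$, and capacity $\kappa_j$ at size $D+j$ for $1\le j\le D$.
\item Type $n+j$, for $1\le j\le D$, has demand $U_j$, and capacity $1$ at size $3D+1-j$. We call such an item a \emph{$j$-blocker}.
\end{itemize}

Given~\eqref{eq:alloc}, put a $j$-blocker in $U_j$ periods, with one blocker per period. For each copy of good $j$ in $u_i$, put an item of type $i$ and size $D+j$ next to a different $j$-blocker. All demands are met, and loads are at most $4D+1$.

Conversely, consider a schedule with loads at most $4D+1$, and delete its items of capacity zero. Blockers have size at least $2D+1$, and $T$ of them are needed. Hence each period holds exactly one, and there are exactly $U_j$ $j$-blockers. The room left by a $j$-blocker is $D+j<2(D+1)$. It holds at most one more item, which produces at most $\kappa_j$. If this item has type $i$, add one copy of good $j$ to $u_i$. The resulting bundles satisfy~\eqref{eq:alloc}.
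\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Loads are integers. So, if $\eps\le1/(4D+2)=1/(8r+18)$, either guarantee suffices to decide whether $H^*\le4D+1$ in the instance above.

1. Consider a 3-SAT formula with $s$ variables and clauses in total. The textbook reduction to \textbf{Subset Sum}~\cite[Section 34.5.5]{CLRS} produces $2s$ numbers and a target, each with $s$ decimal digits, such that no sum of a subset creates a carry. Cutting the digits into $r$ groups of at most $\lceil s/r\rceil$ digits gives an equivalent problem on vectors of dimension $r$, with $B\le1+r10^{\lceil s/r\rceil}$. We try all $g\le2s$ and apply Lemma~\ref{le:reduction}. With $T$ in unary, the instances have size at most $N_0=(sr)^{O(1)}2^{O(s/r)}$.

Let $\eps\le c\le1/26$, and choose $r=\lfloor(1/\eps-18)/8\rfloor\ge1$. Then $1\le c/\eps\le34cr$. An algorithm as in the statement would decide the formula in time $N_0^{O(cr)}$, including the reduction. For fixed $r$, this is a polynomial in $s$ times $2^{O(cs)}$, where the constant in the last exponent is absolute. For $c$ small enough, this contradicts ETH.

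2. We start from \textbf{Multicolored Clique} with $k$ colors, which is W[1]-hard~\cite{Cygan}. Number the vertices $1,\dots,\nu$. Create a coordinate with target $1$ for each color and each unordered pair of colors, and a coordinate with target $\nu$ for each ordered pair of distinct colors. A vertex $v$ of color $i$ gives a vector with value $1$ at $i$ and value $v$ at every $(i,j)$. An edge $vv'$ with colors $i\ne j$ gives a vector with value $1$ at $\{i,j\}$, value $\nu-v$ at $(i,j)$ and value $\nu-v'$ at $(j,i)$. With $g=k+\binom k2$, solutions correspond exactly to multicolored cliques. Here $r=O(k^2)$ and $B$ is polynomial. Lemma~\ref{le:reduction} thus gives a polynomial $T$ and $P=O(k^2)$, and an EPTAS with $1/\eps=8r+18$ would decide the instance in FPT time.

3. \VSS\ is NP-hard for $r=1$: pad an instance of \textbf{Subset Sum} on $g$ numbers with $g$ zeros. In this case $D=6$.
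\end{proof}

\section{Conclusion and perspectives}

For $T$ in unary, \Mbot\ can be solved within an error of $\eps\min\{P,H^*\}$ in time $f(\eps)N^{O(1/\eps)}$, and under ETH this exponent has the right order. Our schemes are of theoretical interest: we do not claim that they compete in practice with the $\frac43$-approximation of~\cite{BCGQ}.

Two questions remain. First, the doubly exponential factor of the additive scheme comes from the $2^q$ columns in Lemma~\ref{le:structure}, and we do not know whether it can be made single exponential. Second, when $T$ is in binary, ratios below $26/25$ are excluded unless P${}={}$NP, and the best achievable ratio is open.

\end{document}
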